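# A Short Proof of Asymptotic Normality for Misspecified Expected Shortfall Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regression based Expected Shortfall (ES) backtests of Dimitriadis and Bayer rest on one limit theorem: for strong mixing data, the M-estimator of a joint linear model for the Value at Risk and the ES is asymptotically normal, even if the model is misspecified. The loss is neither smooth nor convex, and the existing proof goes through a time series version of Huber's lemma. We give an elementary proof that needs no uniform approximation of the score. Since the loss is the larger of two smooth functions, the estimator satisfies an inequality involving the score at any other parameter value. We average this inequality over a small ball, after which a pointwise moment bound and Fubini's theorem suffice. The rate of convergence and the limit law are obtained together, under a weaker moment condition. We also correct one block of the stated covariance matrix.

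## 1. Introduction

Banking regulation now measures market risk by the Expected Shortfall (ES), so supervisors need to test ES forecasts against realized returns. The ES admits no strictly consistent loss function of its own (Gneiting, 2011), but it admits one jointly with the Value at Risk (VaR) (Fissler and Ziegel, 2016). Dimitriadis and Bayer (2018), henceforth DB, use such a loss to regress returns on forecasts, and they test the ES coefficients by Wald statistics. When only ES forecasts are available, the VaR equation of this regression may be misspecified. Their main result, Theorem 2.4, therefore establishes asymptotic normality around a pseudo-true parameter. All our references to DB concern the arXiv version of September 2019; the journal version is Bayer and Dimitriadis (2022).

The difficulty is that the score is discontinuous in the parameter. The established remedy is the lemma of Huber (1967), which linearizes the score uniformly by covering a neighborhood of the parameter with cubes of many sizes. Dimitriadis and Bayer (2019) follow this route for independent data, and Patton et al. (2019) use the extension to mixing data by Weiss (1991). DB also apply the lemma of Weiss. This requires two bounds on local suprema of score increments and an approximate first-order condition, all three imported from the supplement of Patton et al. (2019), as well as a lower bound on the expected score. Dimitriadis and Schnaitmann (2019) extend the result to nonlinear models.

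For convex losses, much shorter arguments are available (Pollard, 1991; Hjort and Pollard, 1993; Brunel, 2025). They are the closest in spirit to ours, but the joint loss is not convex, even locally. Other work treats the case without covariates (Zwingmann and Holzmann, 2016) or avoids the joint loss through a different, two-step estimator (e.g. Cai et al., 2026).

In this paper, we prove the theorem without evaluating the score at the estimator. The loss is the maximum of two smooth functions. As a result, the estimator $\hat\theta_T$ and the average score $\Psi_T$ satisfy

$$
(\hat\theta_T-\theta)^\top\Psi_T(\theta)\le M_T\|\hat\theta_T-\theta\|^2\qquad\text{for every }\theta,
$$

with $M_T=O_P(1)$. Because $\theta$ is free, the score only has to be close to linear *on average* over a small ball near $\hat\theta_T$. An average, unlike a supremum, is controlled by pointwise moments through Fubini's theorem. This removes the lemma of Huber and Weiss together with all four of its inputs listed above, and no maximal inequality, chaining argument or convexity lemma takes its place. Beyond elementary probability, we use only a covariance inequality for two random variables and the central limit theorem that DB also use.

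The ingredients have the following origins. It is classical that a maximum of smooth functions is convex up to a quadratic term (Rockafellar and Wets, 1998, Chapter 10). Locating a solution by testing an operator at nearby points is the device of Minty (1962), and the weight by which we normalize the remainder is essentially that of Huber (1967). Our contribution is to combine these with the averaging step, which we have not seen used for this purpose.

Two points about the statement deserve notice. We write out the uniformity in $t$ and $T$ that DB leave implicit in their conditions. We also normalize by the covariance matrix of the score, as their proof does. One block of their displayed formula differs from this matrix under misspecification, and with that block the statement would be false.

Section 2 states the results and compares them with those of DB, and Section 3 concludes. Appendix A proves the results from three short lemmas, which are established in Appendix B.

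## 2. Theory

### 2.1. Setup and Notation

Let $(Y_t)$ be a real process adapted to a filtration $(\mathcal F_t)$, and let $V_t,W_t\in\mathbb R^k$ be $\mathcal F_{t-1}$-measurable covariates. We write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$, and $F_t$ and $f_t$ for the conditional distribution function and density of $Y_t$. Put

$$
G_t(v)=\int (v-y)^+\,\mathrm dF_t(y),\qquad\text{so that}\qquad G_t'=F_t,\quad G_t''=f_t .
$$

Fix $\tau\in(0,1)$ and let $n=2k$. For $\theta=(\beta,\gamma)\in\Theta\subset\mathbb R^n$, we abbreviate $v_t=V_t^\top\beta$, $e_t=W_t^\top\gamma$ and $I_t(\theta)=\mathbf 1\{Y_t\le v_t\}$. The loss and the score are

$$
\rho_t(\theta)=-\frac1{e_t}\Big(e_t-v_t+\frac{(v_t-Y_t)^+}{\tau}\Big)+\log(-e_t),
\qquad
\psi_t(\theta)=\begin{pmatrix}-V_t\,\dfrac{I_t(\theta)-\tau}{\tau e_t}\\[2ex] \dfrac{W_t}{e_t^2}\Big(e_t-v_t+\dfrac{(v_t-Y_t)^+}{\tau}\Big)\end{pmatrix}.
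$$

Let $Q_T=T^{-1}\sum_{t=1}^T\rho_t$, $Q_T^0=\mathbb E Q_T$ and $\Psi_T=T^{-1}\sum_{t=1}^T\psi_t$. The estimator $\hat\theta_T$ is any measurable minimizer of $Q_T$ on $\Theta$, and the pseudo-true parameter $\theta_T^*$ is a minimizer of $Q_T^0$ on $\Theta$. Neither $v_t$ nor $e_t$ needs to equal the conditional VaR or ES for any $\theta$. Define

$$
H_t(\theta)=\begin{pmatrix}
-V_tV_t^\top\dfrac{f_t(v_t)}{\tau e_t} & V_tW_t^\top\dfrac{F_t(v_t)-\tau}{\tau e_t^2}\\[2ex]
W_tV_t^\top\dfrac{F_t(v_t)-\tau}{\tau e_t^2} & W_tW_t^\top\Big(\dfrac{2(v_t-G_t(v_t)/\tau)}{e_t^3}-\dfrac1{e_t^2}\Big)
\end{pmatrix} \tag{2.1}
$$

and

$$
\Lambda_T=\frac1T\sum_{t=1}^T\mathbb E H_t(\theta_T^*),\qquad \Sigma_T=\operatorname{Var}\big(\sqrt T\,\Psi_T(\theta_T^*)\big). \tag{2.2}
$$

Substituting $G_t(v)=vF_t(v)-\mathbb E_t[Y_t\mathbf 1\{Y_t\le v\}]$ shows that $\Lambda_T$ is the matrix in equations (2.24)–(2.27) of DB. We compute $\Sigma_T$ in Section 2.3.

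Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_p$ is the $L^p$ norm. The letter $C$ denotes finite constants that do not depend on $t$, $T$ or $\theta$.

### 2.2. Asymptotic Theory under Model Misspecification

**Assumption 2.1.** There are constants $c,K,\lambda>0$ and $r>2$ such that the following hold, almost surely where applicable.

- **(C1)** Every $f_t$ is bounded by $c$ and is Lipschitz with constant $c$.
- **(C2)** The set $\Theta$ is compact and convex with non-empty interior, and $W_t^\top\gamma\le-1/K$ for all $t$ and all $\theta\in\Theta$.
- **(C3)** The process $(Y_t,V_t,W_t)$ has strong mixing coefficients of size $-r/(r-2)$, that is, $\alpha(m)=O(m^{-a})$ for some $a>r/(r-2)$.
- **(C4)** The variables $D_t=(1+\|W_t\|)(1+\|V_t\|+|Y_t|)$ satisfy $\sup_t\mathbb E D_t^r<\infty$.
- **(C5)** For large $T$, all eigenvalues of $\Lambda_T$ and $\Sigma_T$ are at least $\lambda$.
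- **(C6)** For each $\epsilon>0$, $\ \liminf_{T}\,\inf\{Q_T^0(\theta)-Q_T^0(\theta_T^*):\theta\in\Theta,\ \|\theta-\theta_T^*\|\ge\epsilon\}>0$.
- **(C7)** $\sqrt T\operatorname{dist}(\theta_T^*,\partial\Theta)\to\infty$.

We compare these with conditions (A1)–(A9) of DB. Condition (C1) corresponds to (A1), whose bound on $f_t'$ is used in absolute value in their Lemma B.2. Condition (C2) combines (A2) and (A7), the sign being forced by the logarithm, and (C3) is (A6).

Condition (C4) follows from (A8), whose bounds must be uniform in $t$ for the limit theorems that DB apply. Indeed, (C2) bounds $\|W_t\|$ away from zero, so

$$
D_t^r\le C\big(\|W_t\|^{r+1}+\|V_t\|^{r+1}\|W_t\|^r+\|W_t\|^{r+1}|Y_t|^r\big),
$$

and (A8) bounds the expectation of each term. DB use both eigenvalue bounds in (C5) explicitly: the first, which is their (A5), in the proof of their Theorem 2.4, and the second in the proof of their Lemma B.3.

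Conditions (C6) and (C7) express the requirement in (A3) that the minimizer be unique and interior. They are equivalent to it when $Q_T^0$ does not depend on $T$, which is the setting of the consistency theorem of Newey and McFadden (1994) invoked by DB. Nothing is lost when $Q_T^0$ does depend on $T$: the last part of Theorem 2.3 shows that, under (C1)–(C5), our proof covers every case in which the conclusion is true. We do not need the rank condition in (A4), the condition (A9) on exact hits, or the uncorrelatedness clause of (A3).

**Theorem 2.2 (Consistency).** Under (C2)–(C4) and (C6), $\hat\theta_T-\theta_T^*\to0$ in probability.

**Theorem 2.3 (Asymptotic Normality).** Under Assumption 2.1,

$$
\hat\theta_T-\theta_T^*=-\Lambda_T^{-1}\Psi_T(\theta_T^*)+o_P(T^{-1/2}) \tag{2.3}
$$

and

$$
\Sigma_T^{-1/2}\Lambda_T\sqrt T\,(\hat\theta_T-\theta_T^*)\xrightarrow{d}\mathcal N(0,I_{2k}). \tag{2.4}
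$$

More precisely, under (C1)–(C5), statement (2.4) holds if and only if $\hat\theta_T-\theta_T^*\to0$ in probability and (C7) holds.

The limit laws of the test statistics follow. Put $\Omega_T=\Lambda_T^{-1}\Sigma_T\Lambda_T^{-1}$.

**Corollary 2.4.** Let Assumption 2.1 hold, let $\widehat\Omega_T-\Omega_T\to0$ in probability, and let $A$ be a fixed $l\times 2k$ matrix of rank $l$. Then

$$
T\,(\hat\theta_T-\theta_T^*)^\top A^\top\big(A\widehat\Omega_TA^\top\big)^{-1}A\,(\hat\theta_T-\theta_T^*)\xrightarrow{d}\chi^2_l .
$$

Choosing $A\theta=\gamma$, with $k=2$ or $k=1$, gives the limits in Corollary 2.5 of DB. All three results are proved in Appendix A.

### 2.3. The Asymptotic Covariance

In their Lemma B.3, DB use (A3) to drop the autocovariances of the score and obtain

$$
\Sigma_T=\frac1T\sum_{t=1}^T\mathbb E\big[\psi_t(\theta_T^*)\psi_t(\theta_T^*)^\top\big].
$$

In this case, multiplying out gives the following blocks, with $v_t$ and $e_t$ evaluated at $\theta_T^*$:

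$$
\begin{aligned}
\Sigma_{11,T}&=\frac1T\sum_{t=1}^T\mathbb E\Big[\frac{V_tV_t^\top}{e_t^2}\Big\{\frac{1-\tau}{\tau}+\frac{(1-2\tau)(F_t(v_t)-\tau)}{\tau^2}\Big\}\Big],\\
\Sigma_{12,T}&=\frac1T\sum_{t=1}^T\mathbb E\Big[\frac{V_tW_t^\top}{-e_t^3}\Big\{\frac{1-\tau}{\tau^2}G_t(v_t)-\frac{F_t(v_t)-\tau}{\tau}(v_t-e_t)\Big\}\Big],\\
\Sigma_{22,T}&=\frac1T\sum_{t=1}^T\mathbb E\Big[\frac{W_tW_t^\top}{e_t^4}\Big\{(v_t-e_t)^2-\frac2\tau(v_t-e_t)G_t(v_t)+\frac1{\tau^2}\mathbb E_t\big[((v_t-Y_t)^+)^2\big]\Big\}\Big].
\end{aligned}
$$

The first two agree with equations (2.28)–(2.31) of DB. In the third, their equations (2.32)–(2.33) replace the braces by

$$
\frac{\sigma_t^2}\tau+\frac{1-\tau}{\tau}(v_t-e_t)^2+2(v_t-e_t)\,v_t\,\frac{\tau-F_t(v_t)}{\tau},
\qquad \sigma_t^2=\operatorname{Var}_t(v_t-Y_t\mid Y_t\le v_t). \tag{2.5}
$$

The two expressions coincide under correct specification, but not in general.

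**Example 2.5.** Let $V_t=W_t=1$ and $Y_t=-1+S_t(\varepsilon_t-q)$. Here the $\varepsilon_t$ are independent standard normal variables with $\tau$-quantile $q$. The $S_t$ are uniform on $\{1,2\}$, independent of each other and of $(\varepsilon_t)$, and observed at time $t-1$.

The variable $\mu_t=G_t(-1)/\tau$ is a positive multiple of $S_t$. The pseudo-true parameter consists of the unconditional quantile and ES, namely $\beta^*=-1$ and $\gamma^*=-1-\mathbb E\mu_t$. Let $\Theta$ be a small square centered there. The scores are i.i.d. and centered with nonsingular covariance, and $\Lambda_T$ is diagonal with positive entries. Both Assumption 2.1 and the conditions of DB hold.

We have $F_t(v_t)=\tau$ and $v_t-e_t=\mathbb E\mu_t$. The braces in $\Sigma_{22,T}$ and the expression (2.5) therefore have the respective expectations

$$
\frac{\mathbb E\sigma_t^2+\mathbb E\mu_t^2}{\tau}-(\mathbb E\mu_t)^2
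\qquad\text{and}\qquad
\frac{\mathbb E\sigma_t^2+(\mathbb E\mu_t)^2}{\tau}-(\mathbb E\mu_t)^2 .
$$

These differ by $\operatorname{Var}(\mu_t)/\tau>0$. Since (2.4) holds with $\Sigma_T$, it fails with the matrix built from (2.5).

A variant explains why we keep the autocovariances in (2.2). If $S_t=1+\mathbf 1\{\varepsilon_{t-1}\le q\}$, the conditional means $\mathbb E_t\psi_t(\theta^*)$ are still uncorrelated, which is what (A3) literally asks. Yet the first component of $\psi_{t-1}(\theta^*)$ is correlated with the second component of $\psi_t(\theta^*)$. Definition (2.2) is the correct one under either reading of (A3).

## 3. Conclusion

Given consistency, the linear representation of the joint VaR and ES estimator follows from two facts: a one-sided Taylor inequality for the loss, and a moment bound for the linearization error of the score at each fixed parameter value. Averaging over a small ball connects the two, so the jumps of the score never have to be controlled uniformly. The argument allows heterogeneous mixing data, a drifting pseudo-true parameter and serially correlated scores.

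## Appendix A. Proofs

We use two standard results on mixing sequences.

**Davydov's inequality** (Hall and Heyde, 1980, Corollary A.2). Let the real variables $X,X'$ be measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, and let $p>2$. Then $|\operatorname{Cov}(X,X')|\le8\alpha^{1-2/p}\|X\|_p\|X'\|_p$.

**Central limit theorem** (White, 2001, Theorem 5.20). Let $(X_{Tt})$ be a centered real array that is strong mixing of size $-r/(r-2)$, $r>2$, with $\sup_{T,t}\mathbb E|X_{Tt}|^r<\infty$. If the variance of $T^{-1/2}\sum_{t=1}^TX_{Tt}$ is bounded away from zero for large $T$, then this sum, divided by its standard deviation, converges in distribution to $\mathcal N(0,1)$.

**Proof of Theorem 2.2.** By Lemma B.1(a), $\rho_t$ is bounded by $CD_t$ and is Lipschitz with constant $CD_t$. Let $N$ be a finite $\eta$-net of $\Theta$. Applying Lemma B.2 at each point of $N$ gives

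$$
\mathbb E\sup_{\Theta}|Q_T-Q_T^0|\le\sum_{\theta\in N}\mathbb E|Q_T(\theta)-Q_T^0(\theta)|+C\eta\le C|N|\,T^{-1/2}+C\eta .
$$

As $\eta$ is arbitrary, the left side tends to zero. Hence $Q_T^0(\hat\theta_T)-Q_T^0(\theta_T^*)\le2\sup_\Theta|Q_T-Q_T^0|=o_P(1)$, and (C6) gives the claim. ∎

**Proof of Theorem 2.3.** Assume (C1)–(C5), (C7) and $\hat\theta_T-\theta_T^*=o_P(1)$. By Theorem 2.2, this covers Assumption 2.1. Define

$$
R_T(\theta)=\Psi_T(\theta)-\Psi_T(\theta_T^*)-\Lambda_T(\theta-\theta_T^*),\qquad w_T(\theta)=T^{-1/2}+\|\theta-\theta_T^*\| .
$$

Lemma B.3 shows that $\Lambda_T$ and $\Sigma_T$ are bounded and that, for some $\kappa\in(0,1)$,

$$
\mathbb E\|R_T(\theta)\|\le C\,w_T(\theta)^{1+\kappa}\qquad\text{for each }\theta\in\Theta. \tag{A.1}
$$

*Step 1: Reduction.* For large $T$, the minimizer $\theta_T^*$ is interior, so $\mathbb E\Psi_T(\theta_T^*)=\nabla Q_T^0(\theta_T^*)=0$ by Lemma B.3. For a unit vector $u$, consider

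$$
X_{Tt}=u^\top\Sigma_T^{-1/2}\big(\psi_t(\theta_T^*)-\mathbb E\psi_t(\theta_T^*)\big).
$$

This array inherits the mixing rate in (C3). It is bounded in $L^r$ by Lemma B.1(a), (C4) and (C5), and its normalized sum has variance one. The central limit theorem and the Cramér–Wold device give

$$
\Sigma_T^{-1/2}\sqrt T\,\Psi_T(\theta_T^*)\xrightarrow{d}\mathcal N(0,I_{2k}).
$$

Thus (2.4) follows from (2.3). Put

$$
\tilde\theta_T=\theta_T^*-\Lambda_T^{-1}\Psi_T(\theta_T^*),\qquad
\delta=\hat\theta_T-\tilde\theta_T,\qquad
s=T^{-1/2}+\|\hat\theta_T-\theta_T^*\|+\|\tilde\theta_T-\theta_T^*\| .
$$

We have to show that $\delta=o_P(T^{-1/2})$. We know that $\tilde\theta_T-\theta_T^*=O_P(T^{-1/2})$ and $\|\delta\|\le s=o_P(1)$. By (C7), the event

$$
\{\tilde\theta_T\in\Theta,\ s\le\operatorname{diam}\Theta\}
$$

has probability tending to one. The pathwise inequalities below are derived on this event.

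*Step 2: An inequality at nearby points.* Let $\theta\in\Theta$ and $h=\hat\theta_T-\theta$. The minimizing property and Lemma B.1(b) give

$$
0\ge Q_T(\hat\theta_T)-Q_T(\theta)\ge h^\top\Psi_T(\theta)-M_T\|h\|^2,\qquad M_T=\frac CT\sum_{t=1}^TD_t^2 .
$$

By the definitions, $\Psi_T(\theta)=\Lambda_T(\theta-\tilde\theta_T)+R_T(\theta)=\Lambda_T(\delta-h)+R_T(\theta)$. Hence

$$
h^\top\Lambda_T\delta\le(M_T+\|\Lambda_T\|)\,\|h\|^2+\|h\|\,\|R_T(\theta)\| . \tag{A.2}
$$

We use this for $h$ close to a small multiple of $\delta$. Fix $\eta\in(0,1)$, and let

$$
\bar\theta=\hat\theta_T-\eta\delta,\qquad B=\{\theta\in\Theta:\|\theta-\bar\theta\|\le\eta^2s\}.
$$

For $\theta\in B$ we have $\|h-\eta\delta\|\le\eta^2s$, and therefore

$$
\|h\|\le2\eta s,\qquad h^\top\Lambda_T\delta\ge\eta\lambda\|\delta\|^2-\|\Lambda_T\|\,\eta^2s^2 .
$$

Inserting these bounds into (A.2) and dividing by $\eta s^2$ yields

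$$
\lambda\frac{\|\delta\|^2}{s^2}\le(4M_T+5\|\Lambda_T\|)\,\eta+\frac{2\|R_T(\theta)\|}{s}\qquad\text{for all }\theta\in B. \tag{A.3}
$$

*Step 3: Averaging.* The set $B$ is random, so we compare the integral over $B$ with a weighted integral over all of $\Theta$,

$$
J_T=\int_\Theta\frac{\|R_T(\theta)\|}{w_T(\theta)^{\,n+1+\kappa/2}}\,\mathrm d\theta .
$$

The integrand is nonnegative and jointly measurable. By Fubini's theorem and (A.1),

$$
\mathbb EJ_T\le C\int_\Theta w_T(\theta)^{\kappa/2-n}\,\mathrm d\theta\le C\int_{\{x\in\mathbb R^n:\ \|x\|\le\operatorname{diam}\Theta\}}\|x\|^{\kappa/2-n}\,\mathrm dx<\infty .
$$

The bound is free of $T$, so $J_T=O_P(1)$.

The point $\bar\theta$ lies on the segment from $\hat\theta_T$ to $\tilde\theta_T$. Hence $w_T(\bar\theta)\le s$, and $w_T\le2s$ on $B$. By convexity, $\bar\theta\in\Theta$, and $B$ contains the shrunken copy

$$
\bar\theta+\frac{\eta^2s}{\operatorname{diam}\Theta}\,(\Theta-\bar\theta)
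$$

of $\Theta$. Since $\Theta$ has positive volume, $\operatorname{vol}(B)\ge(\eta^2s)^n/C$, with $C$ independent of $\eta$. Consequently,

$$
\frac1{\operatorname{vol}(B)}\int_B\|R_T(\theta)\|\,\mathrm d\theta\le\frac{C\,(2s)^{n+1+\kappa/2}}{(\eta^2s)^n}\,J_T .
$$

Averaging (A.3) over $B$ now gives

$$
\lambda\frac{\|\delta\|^2}{s^2}\le(4M_T+5\|\Lambda_T\|)\,\eta+C\eta^{-2n}s^{\kappa/2}J_T . \tag{A.4}
$$

The first term on the right has expectation at most $C\eta$. For fixed $\eta$, the second is $o_P(1)$, because $s=o_P(1)$. By Markov's inequality, for every $\epsilon>0$,

$$
\limsup_{T\to\infty}\mathbb P\big(\lambda\|\delta\|^2/s^2>2\epsilon\big)\le C\eta/\epsilon .
$$

As $\eta$ is arbitrary, $\|\delta\|=o_P(1)\,s$. Finally,

$$
s\le T^{-1/2}+2\|\tilde\theta_T-\theta_T^*\|+\|\delta\|=O_P(T^{-1/2})+o_P(1)\,s .
$$

Thus $s=O_P(T^{-1/2})$ and $\delta=o_P(T^{-1/2})$. This proves (2.3) and (2.4).

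*The converse.* Assume (C1)–(C5) and (2.4). By (C5) and boundedness, every subsequence has a further subsequence along which $\Lambda_T$ and $\Sigma_T$ converge to positive definite limits. Along it,

$$
\Omega_T\to\Omega\qquad\text{and}\qquad\sqrt T(\hat\theta_T-\theta_T^*)\xrightarrow{d}\mathcal N(0,\Omega) \tag{A.5}
$$

for some positive definite $\Omega$. This implies consistency.

Suppose that $\sqrt T\operatorname{dist}(\theta_T^*,\partial\Theta)\le b<\infty$ along a subsequence. A supporting hyperplane at a nearest boundary point provides a nonrandom unit vector $u_T$ with $u_T^\top\sqrt T(\hat\theta_T-\theta_T^*)\le b$. Pass to a further subsequence along which $u_T$ converges and (A.5) holds. The left side then has a nondegenerate normal limit, which contradicts the bound. Hence (C7) holds. ∎

**Proof of Corollary 2.4.** Every subsequence has a further subsequence satisfying (A.5). Along it, $\widehat\Omega_T\to\Omega$ in probability, and Slutsky's theorem gives the limit $\chi_l^2$. This limit does not depend on the subsequence. ∎

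## Appendix B. Technical Proofs

One computation serves for both the loss and its conditional mean. For a real function $g$, let

$$
\ell_t^g(\theta)=-1+\frac{v_t-g(v_t)/\tau}{e_t}+\log(-e_t).
$$

If $g$ is twice continuously differentiable, then

$$
\nabla\ell_t^g(\theta)=\begin{pmatrix}-V_t\,\dfrac{g'(v_t)-\tau}{\tau e_t}\\[2ex] W_t\Big(\dfrac1{e_t}-\dfrac{v_t-g(v_t)/\tau}{e_t^2}\Big)\end{pmatrix}, \tag{B.1}
$$

and $\nabla^2\ell_t^g(\theta)$ is the matrix (2.1) with $(G_t,F_t,f_t)$ replaced by $(g,g',g'')$. On $\Theta$, condition (C2) gives $|1/e_t|\le K$, $|e_t|\le C\|W_t\|$ and $|v_t|\le C\|V_t\|$.

**Lemma B.1.** Under (C2), the following hold for all $\theta,\theta'\in\Theta$.

- (a) $|\rho_t(\theta)|+\|\psi_t(\theta)\|\le CD_t$ and $|\rho_t(\theta')-\rho_t(\theta)|\le CD_t\|\theta'-\theta\|$.
- (b) $\rho_t(\theta')\ge\rho_t(\theta)+(\theta'-\theta)^\top\psi_t(\theta)-CD_t^2\|\theta'-\theta\|^2$.
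- (c) If $I_t(\theta')=I_t(\theta)$, then $\|\psi_t(\theta')-\psi_t(\theta)\|\le CD_t^2\|\theta'-\theta\|$.

**Proof.** For $i\in\{0,1\}$, let $\rho_t^i=\ell_t^g$ with $g(v)=i\,(v-Y_t)$. The formulas above show that, on $\Theta$,

$$
|\rho_t^i|+\|\nabla\rho_t^i\|\le CD_t,\qquad\|\nabla^2\rho_t^i\|\le CD_t^2 .
$$

Since $e_t<0$, we have $\rho_t=\max(\rho_t^0,\rho_t^1)$. Moreover, for $i=I_t(\theta)$ we have $\rho_t(\theta)=\rho_t^i(\theta)$ and $\psi_t(\theta)=\nabla\rho_t^i(\theta)$, including when $Y_t=v_t$. As $\Theta$ is convex, (a) and (c) follow. For (b), use $\rho_t(\theta')\ge\rho_t^i(\theta')$ with $i=I_t(\theta)$, and apply Taylor's theorem to $\rho_t^i$ at $\theta$. ∎

**Lemma B.2.** Under (C3), there is $p\in(2,r)$ with the following property. If each $\zeta_t\in L^p$ is a measurable function of $(Y_t,V_t,W_t)$ with values in $\mathbb R$ or $\mathbb R^n$, then

$$
\Big\|\frac1T\sum_{t=1}^T(\zeta_t-\mathbb E\zeta_t)\Big\|_2\le CT^{-1/2}\max_{t\le T}\|\zeta_t\|_p .
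$$

**Proof.** Since $a(1-2/r)>1$, we can choose $p\in(2,r)$ with $a(1-2/p)>1$. Then $\sum_m\alpha(m)^{1-2/p}<\infty$. By Davydov's inequality, each coordinate of $\sum_{t=1}^T\zeta_t$ has variance at most

$$
T\Big(1+16\sum_{m\ge1}\alpha(m)^{1-2/p}\Big)\max_{t\le T}\|\zeta_t\|_p^2 .
$$

Summing over the coordinates gives the claim. ∎

**Lemma B.3.** Under (C1)–(C4), the matrices $\Lambda_T$ and $\Sigma_T$ are bounded, $\nabla Q_T^0=\mathbb E\Psi_T$ in the interior of $\Theta$, and (A.1) holds with $\kappa=1/p-1/r$, where $p$ is taken from Lemma B.2.

**Proof.** We have $0<\kappa<(r-2)/(2r)$, so $\kappa<1$ and $2+\kappa<r$. Fix $\theta\in\Theta$ and put $d=\|\theta-\theta_T^*\|$. We bound the mean of $R_T(\theta)$ and then its fluctuation.

*The mean.* Taking $g=G_t$ in (B.1) shows that

$$
\mathbb E_t\rho_t=\ell_t^{G_t},\qquad\mathbb E_t\psi_t=\nabla\ell_t^{G_t},\qquad H_t=\nabla^2\ell_t^{G_t}.
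$$

Let $\bar D_t=\mathbb E_tD_t=(1+\|W_t\|)(1+\|V_t\|+\mathbb E_t|Y_t|)$, which is bounded in $L^r$ by Jensen's inequality. Since $\|\nabla\ell_t^{G_t}\|\le C\bar D_t$, dominated convergence gives $\nabla Q_T^0=\mathbb E\Psi_T$.

The functions $G_t$, $F_t$ and $f_t$ are Lipschitz with constants $1$, $c$ and $c$. Also $f_t\le c$, $F_t\le1$ and $G_t(v)\le|v|+\mathbb E_t|Y_t|$, and the negative powers of $e$ in (2.1) are bounded and Lipschitz on $(-\infty,-1/K]$. Each block of $H_t$ is therefore bounded by $C\bar D_t^2$ on $\Theta$, and is Lipschitz in $\theta$ with constant $C\bar D_t^3$. In particular, $\Lambda_T$ is bounded. For $\theta'$ on the segment from $\theta_T^*$ to $\theta$,

$$
\mathbb E\|H_t(\theta')-H_t(\theta_T^*)\|\le C\,\mathbb E\big[\bar D_t^2\min(1,\bar D_td)\big]\le C\,\mathbb E\big[\bar D_t^{2+\kappa}\big]\,d^\kappa\le Cd^\kappa .
$$

Since $H_t$ is the Jacobian of $\mathbb E_t\psi_t$, integrating along this segment and averaging over $t$ gives

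$$
\|\mathbb ER_T(\theta)\|\le Cd^{1+\kappa}. \tag{B.2}
$$

*The fluctuation.* Let $\zeta_t=\psi_t(\theta)-\psi_t(\theta_T^*)$. By Lemma B.1(a) and (c),

$$
\|\zeta_t\|\le CD_tb_t,\qquad\text{where}\quad b_t=\min\big\{1,\ D_td+|I_t(\theta)-I_t(\theta_T^*)|\big\}.
$$

The bound on the density gives $\mathbb E_t|I_t(\theta)-I_t(\theta_T^*)|\le c\|V_t\|d$, so $\mathbb Eb_t\le Cd$. Since $1/p=1/r+\kappa$ and $0\le b_t\le1$, Hölder's inequality yields

$$
\|\zeta_t\|_p\le C\|D_t\|_r\|b_t\|_{1/\kappa}\le C(\mathbb Eb_t)^\kappa\le Cd^\kappa .
$$

As $R_T(\theta)-\mathbb ER_T(\theta)=T^{-1}\sum_{t=1}^T(\zeta_t-\mathbb E\zeta_t)$, Lemma B.2 gives

$$
\mathbb E\|R_T(\theta)-\mathbb ER_T(\theta)\|\le CT^{-1/2}d^\kappa . \tag{B.3}
$$

Adding (B.2) and (B.3), we obtain $\mathbb E\|R_T(\theta)\|\le Cd^\kappa(d+T^{-1/2})\le Cw_T(\theta)^{1+\kappa}$, which is (A.1). Finally, Lemma B.2 applied to $\psi_t(\theta_T^*)$ shows that $\Sigma_T$ is bounded. ∎
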